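\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Sq}{\mathbb{S}}
\newcommand{\Rb}{\overline{\mathbb{R}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fin}{\hfill$\square$\medskip}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\icr}{icr}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\rk}{rk}

\begin{document}

\title{On Gale's example and the characterization of duality gap functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Z\u{a}linescu computed the duality gap of the perturbed Gale's example by means of a lower limit. We give a formula for the gap, and a criterion for dual attainment, for every conic linear program whose constraint space has countable dimension. We then determine all the duality gap functions of countable linear programs, with both the cost and the right-hand side perturbed. In particular, a functional can replace the lower limit in Z\u{a}linescu's formula if and only if it is positively homogeneous, upper semianalytic and satisfies Fatou's inequality.
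\end{abstract}

\section{Introduction}

The object of this paper is the difference between the values of the conic linear program

\medskip(P$_{c,b}$) \ minimize $\ip{x}{c}$ \ s.t. \ $x\in P$, $Ax-b\in Q$,

\medskip\noindent and of the dual program

\medskip(P$^*_{c,b}$) \ maximize $\ip{b}{y^*}$ \ s.t. \ $y^*\in Q^+$, $c-A^*y^*\in P^+$.

\medskip\noindent Here $X$ and $Y$ are real linear spaces, and $Y$ \emph{has countable dimension}; ``countable'' always includes ``finite''. Both spaces carry their strongest locally convex topology, so that $X^*$ and $Y^*$ are the algebraic duals. The map $A:X\to Y$ is linear, $P\subset X$ and $Q\subset Y$ are convex cones containing $0$ with positive dual cones $P^+$ and $Q^+$, and $(c,b)\in X^*\times Y$. As in \cite{VKTY,Zal}, $F(b)$ and $F^*(c)$ are the two feasible sets, and $\varphi(c,b)$ and $\psi(c,b)$ are the two values. The \emph{duality gap function} $g:=\varphi-\psi$ is defined on the set $\Lambda$ of pairs for which both programs are feasible.

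In Gale's example \cite[Sect.\ 3.4.1]{AN}, $P$ is the cone of nonnegative sequences with finite support, $Q=\{0\}$, and $Ax=(x_0+\sum_{k\ge1}kx_k,\ \sum_{k\ge1}x_k)$. Answering a question of Vinh, Kim, Tam and Yen \cite{VKTY}, Z\u{a}linescu \cite[Prop.\ 8]{Zal} proved that, for $b=(b_1,0)$ with $b_1>0$ and $c=A^*y^*+\beta$ with $\beta\ge0$,
\begin{equation}\label{gale}
g(c,b)=b_1\max\{0,\beta_0-\overline\beta\},\qquad \overline\beta:=\liminf_{k\to\infty}\beta_k/k,
\end{equation}
and that the dual value is attained exactly when $\inf_{k\ge1}(\beta_k-k\min\{\beta_0,\overline\beta\})>-\infty$.

For general programs, earlier work concentrates on the vanishing of $g$. Interiority conditions are used in \cite{AN,Sha,VKTY,Zal}, and necessary and sufficient conditions of closedness type are given in \cite{KMT,KKM}. For semi-infinite programs, where $\dim Y<\infty$, both values are expressed in \cite{BMR} through Fourier--Motzkin elimination.

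We first compute $g$, and decide dual attainment, for all $A$, $P$, $Q$ and $(c,b)\in\Lambda$ (Theorem \ref{t-formula}). The formula is that of Gale's example iterated along a tree, and \cite[Prop.\ 8]{Zal} is the case of a tree with one node (Proposition \ref{p-tree}). Our main result, Theorem \ref{t-main}, gives necessary and sufficient conditions for two functions of the cost and of the right-hand side to be the values $\varphi$ and $\psi$ of a countable program. It identifies exactly the functionals which can stand in place of $\overline\beta$ in (\ref{gale}) (Corollary \ref{c-gale}). Finally, we show that a gap function can be computed by countably many lower limits if and only if it is Borel (Theorem \ref{t-borel}).

\smallskip
We now fix the notation and list the facts to be used.

Put $\N:=\{0,1,\dots\}$, $\N_*:=\N\setminus\{0\}$, $\Rb:=[-\infty,\infty]$ and $\sup\emptyset:=-\infty$. The space $\R^T$ has the product topology, and $\R^{(T)}$ is the space of finitely supported families. The function $h_c:=\varphi(c,\cdot):Y\to\Rb$ is convex (that is, its epigraph is convex) and positively homogeneous. Its domain $\{h_c<\infty\}$ is the convex cone $K:=A(P)-Q$. The inequality $y^*\le h_c$ means that $\ip{Ax-q}{y^*}\le\ip{x}{c}$ for all $x\in P$ and $q\in Q$, and so
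\begin{equation}\label{minor}
F^*(c)=\{y^*\in Y^*\mid y^*\le h_c\}.
\end{equation}

We speak of a \emph{countable program} when, as in Gale's example, $X=\R^{(T)}$ with $T$ countable, $P=\R_+^{(T)}$ and $Q=\{0\}$. If $a_t$ $(t\in T)$ are the columns of $A$, the dual constraints read $\ip{a_t}{y^*}\le c_t$. Conversely, every countable system of linear inequalities, each involving finitely many unknowns, defines such a program. Its primal feasible points are the finitely supported nonnegative multipliers which combine the left-hand sides into the dual objective. The costs with $F^*(c)\ne\emptyset$ are those of the form $c=A^*y^*+\beta$ with $\beta\in\R_+^T$, and then $g(c,b)=g(\beta,b)$. Hence nothing is lost by considering only nonnegative costs for countable programs.

From convex analysis we use the following facts, where $\icr$ denotes the relative algebraic interior (see \cite[Sects.\ 6, 7]{Roc} for (C1) and (C2)).

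(C1) Let $p$ be a convex function on a finite-dimensional space, and let $\overline p$ be its lower semicontinuous (l.s.c.) envelope. Then $\overline p=p$ on the interior of $\dom p$. Either $\overline p$ is proper or it has no finite value. In both cases, its restriction to any segment contained in $\dom p$ is continuous.

(C2) If $D$ is a finite-dimensional convex set and $\rho$ is linear, then $\icr(\cl D)=\icr D$ is dense in $D$, and $\icr\rho(D)=\rho(\icr D)$.

(C3) A proper l.s.c.\ sublinear function on a locally convex space is the supremum of its continuous linear minorants.

We also use Tarski's theorem: an increasing map $\Phi:\Rb^M\to\Rb^M$ has a greatest fixed point, which majorizes every \emph{subsolution}, that is, every $u$ with $u\le\Phi(u)$.

Let $\Sq$ be the set of finite sequences $s=(s_1,\dots,s_n)$ in $\N_*$, including the empty one $\emptyset$. We write $|s|:=n$ and $sk:=(s_1,\dots,s_n,k)$. A \emph{tree} is a nonempty subset of $\Sq$ which contains the initial segments of its elements. It is \emph{well-founded} if it has no infinite branch. The Polish space of infinite sequences in $\N_*$ is denoted by $\mathcal N$, and $[s]$ is the set of its elements which begin with $s$. A subset of a Polish space is \emph{analytic} if it is empty or a continuous image of $\mathcal N$. The next facts are in \cite[Sects.\ 2, 14, 18, 21, 27]{Kec}.

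(D1) Borel sets are analytic. The class of analytic sets is stable under countable unions and intersections, and under continuous images and preimages. Analytic sets are universally measurable.

(D2) (Jankov--von Neumann.) An analytic subset of a product of two Polish spaces contains the graph of a universally measurable map defined on its first projection.

(D3) The set of well-founded trees is not analytic in $\{0,1\}^{\Sq}$. Each well-founded tree $R$ carries a function $\rk$ with countable ordinal values such that $\rk(sk)<\rk(s)$ whenever $sk\in R$.

A function $\theta$ is \emph{upper semianalytic} if all the sets $\{\theta>r\}$ $(r\in\R)$ are analytic. The sets $\{\theta\ge r\}$ are then analytic, too. Measures are nonnegative and are identified with their completions.

\section{A formula for the duality gap in conic linear programming}

For $\gamma=(\gamma_s)\in\Rb^{\Sq}$, let $\overline u$ be the greatest solution of the system
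\begin{equation}\label{sys}
u_s=\min\big\{\gamma_s,\ \liminf_{k\to\infty}u_{sk}\big\}\qquad(s\in\Sq),
\end{equation}
and set $L(\gamma):=\overline u_\emptyset$. This number has an explicit expression. Call a tree $H$ a \emph{Hechler tree} if, for every $s\in H$, one has $sk\in H$ for all large $k$. Then
\begin{equation}\label{hech}
L(\gamma)=\sup\big\{\inf\nolimits_{s\in H}\gamma_s\mid H\text{ is a Hechler tree}\big\}.
\end{equation}
Indeed, the family equal to $\inf_{s\in H}\gamma_s$ on $H$ and to $-\infty$ elsewhere is a subsolution of (\ref{sys}). Conversely, if $r<\overline u_\emptyset$, the sequences $s$ such that $\overline u_t>r$ for every initial segment $t$ of $s$, including $s$, form a Hechler tree on which $\gamma>r$.

Fix a sequence $(d_i)_{i\ge1}$ in $K$ which spans $Y_0:=\spn K$, repetitions being allowed. For a countable program one may take the columns of $A$. Put
\[
z_s:=\frac{d_1}{s_1}+\dots+\frac{d_n}{s_n}\quad\text{for }s=(s_1,\dots,s_n),\qquad z_\emptyset:=0.
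\]
These vectors depend neither on $c$ nor on $b$.

\begin{lemma}\label{l-hb}
Let $h:Y\to\Rb$ be convex and positively homogeneous, with $K\subset\dom h\subset Y_0$, and let $b\in K$. Then
\[
L\big((h(b+z_s))_{s\in\Sq}\big)=\sup\{\ip{b}{y^*}\mid y^*\in Y^*,\ y^*\le h\}.
\]
\end{lemma}

Proof. Linear functionals extend from $Y_0$ to $Y$, so we may assume that $Y=Y_0$. Let $\sigma$ be the supremum, and put $\gamma_s:=h(b+z_s)$. If $y^*\le h$, then $u_s:=\ip{b+z_s}{y^*}$ is a subsolution of (\ref{sys}), because $z_{sk}=z_s+d_{|s|+1}/k$. Hence $L(\gamma)\ge\sigma$.

For the reverse inequality we may assume that $\overline u_\emptyset>-\infty$. Let $\mathcal H$ be the set of convex positively homogeneous functions $p:Y\to\Rb$ such that $p\le h$ and $\overline u_s\le p(b+z_s)$ for all $s$. This set contains $h$ and the pointwise infimum of each of its nonempty chains. By Zorn's lemma it has a minimal element $p$.

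Put $Y_n:=\spn\{d_1,\dots,d_n\}$; below, $n$ is always so large that $b\in Y_n$. Let $p_n$ be the l.s.c.\ envelope of $p|_{Y_n}$, extended by $\infty$ outside $Y_n$. We claim that
\begin{equation}\label{claim}
\overline u_s\le p_n(b+z_s)\quad\text{whenever }|s|\le n.
\end{equation}
The set $\{b+\sum_{i\le n}t_id_i\mid t_1,\dots,t_n>0\}$ is open in $Y_n$ and contained in $K\subset\dom p$. By (C1), $p_n=p$ on this set, which gives (\ref{claim}) for $|s|=n$. If $|s|<n$ and (\ref{claim}) holds for all $sk$, then (C1) gives
\[
\overline u_s\le\liminf_k\overline u_{sk}\le\lim_k p_n(b+z_s+d_{|s|+1}/k)=p_n(b+z_s).
\]
So the claim follows by downward induction.

The sequence $(p_n)$ is nonincreasing and $\inf_np_n\le p$. By (\ref{claim}), $\inf_np_n\in\mathcal H$, whence $\inf_np_n=p$ by minimality. Thus $p\le p_n\le p$ on $Y_n$, that is, $p|_{Y_n}$ is l.s.c. Since $\overline u_\emptyset\le p(b)\le h(b)$, the number $p(b)$ is finite, and $p|_{Y_n}$ is proper by (C1). By (C3), it is the support function of the nonempty closed convex set $D_n:=\{y^*\in Y_n^*\mid y^*\le p|_{Y_n}\}$.

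Let $\rho_n:Y_{n+1}^*\to Y_n^*$ be the restriction map. The convex sets $\rho_n(D_{n+1})$ and $D_n$ have the same support function, hence the same closure. By (C2), $\icr D_n=\rho_n(\icr D_{n+1})$. Therefore every element of $\icr D_n$ extends, step by step, to some $y^*\in Y^*$ with $y^*\le p\le h$. As $\icr D_n$ is dense in $D_n$, we get $\sigma\ge p(b)\ge\overline u_\emptyset$. \fin

\begin{theorem}\label{t-formula}
Let $c\in X^*$ and $b\in K$.

\emph{(i)} One has $\psi(c,b)=L\big((\varphi(c,b+z_s))_{s\in\Sq}\big)$. In particular, for $(c,b)\in\Lambda$,
\[
g(c,b)=\inf_H\ \sup_{s\in H}\ [\varphi(c,b)-\varphi(c,b+z_s)],
\]
where $H$ runs over the Hechler trees.

\emph{(ii)} Let $(c,b)\in\Lambda$, and put $\delta_s:=\inf_{t\ge0}[\varphi(c,tb+z_s)-t\psi(c,b)]$. Then $L(\delta)=0$ if \emph{(P}$^*_{c,b}$\emph{)} has optimal solutions, and $L(\delta)=-\infty$ otherwise.
\end{theorem}

Proof. (i) Apply Lemma \ref{l-hb} to $h_c$, and use (\ref{minor}) and (\ref{hech}).

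(ii) The function $h(y):=\inf_{t\ge0}[h_c(tb+y)-t\psi(c,b)]$ is convex and positively homogeneous, and its domain is $K-\R_+b$. The inequality $y^*\le h$ means that
\[
\ip{y}{y^*}+t\,[\psi(c,b)-\ip{b}{y^*}]\le h_c(y)\qquad(y\in Y,\ t\ge0).
\]
Taking first $t=0$, and then $(y,t)=(0,1)$, we see that this implies $y^*\le h_c$ and $\ip{b}{y^*}\ge\psi(c,b)$; the converse is clear. So the linear minorants of $h$ are the optimal solutions of (P$^*_{c,b}$). It remains to apply Lemma \ref{l-hb} to $h$ at the point $0$. \fin

Suppose that $\icr K\ne\emptyset$, which is always true when $\dim Y<\infty$, and take $d_1\in\icr K$. Then there is no gap at the points $b+d_1/k$ by \cite[Cor.\ 3]{Zal}, and (i) reduces to the classical radial formula (compare \cite[Th.\ 7.5]{Roc})
\begin{equation}\label{radial}
\psi(c,b)=\lim_k\varphi(c,b+d_1/k)\qquad((c,b)\in\Lambda).
\end{equation}
In this situation, (ii) corresponds to the criteria with directional derivatives in \cite[Prop.\ 2.8]{Sha} and \cite[Cor.\ 5]{Zal}. What Theorem \ref{t-formula} adds is the case $\icr K=\emptyset$, in which (\ref{radial}) can fail for every $d_1\in K$ (see Example \ref{e-nonborel}).

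The geometry behind Lemma \ref{l-hb} is known. In countable dimension, closedness can be tested on finite-dimensional subspaces \cite{KK}, and the last paragraph of its proof is a form of this fact. Nikodym and Klee showed that the algebraic closure of a convex set may have to be iterated transfinitely (see \cite{Kle}). The inclusion of the first algebraic closure in the epigraph of the dual value function is noted in \cite[Prop.\ 3.3]{KKM}. Theorem \ref{t-formula} replaces this iteration by one expression in the primal values at the fixed points $b+z_s$.

\section{On Gale's example iterated along a tree}

Let $R$ be a tree and $b_1>0$. We place a copy of Gale's constraints at each node $s\in R$, and we let the $k$th term of this copy be the right-hand side of the copy at $sk$. This gives the countable program, with $T=R\times\N$,

\medskip(PG$^R$) \ minimize $\sum_{s,k}\beta_{s,k}x_{s,k}$ \ s.t. \ $x\in\R_+^{(T)}$ and
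\[
x_{s,0}+\sum\nolimits_{k\ge1}kx_{s,k}=r_s,\qquad\sum\nolimits_{k\ge1}x_{s,k}=0\qquad(s\in R),
\]
where $r_\emptyset:=b_1$ and $r_{sk}:=kx_{s,k}$. With the convention $u_s:=0$ for $s\notin R$, its dual is

\medskip(PG$^{R*}$) \ maximize $b_1u_\emptyset$ \ s.t. \ $u_s\le\beta_{s,0}$, \ $k(u_s-u_{sk})+v_s\le\beta_{s,k}$ \ $(s\in R,\ k\ge1)$.

\begin{proposition}\label{p-tree}
Let $\beta\in\R_+^T$, and let $\overline u\in\Rb^R$, extended by $0$ outside $R$, be the greatest solution of
\begin{equation}\label{treeeq}
u_s=\min\big\{\beta_{s,0},\ \liminf_k(u_{sk}+\beta_{s,k}/k)\big\}\qquad(s\in R).
\end{equation}
Put $\widetilde\beta_k:=\beta_{\emptyset,k}+k\overline u_{(k)}$ for $k\ge1$. Then the primal and dual values are $b_1\beta_{\emptyset,0}$ and $b_1\overline u_\emptyset$, so that the gap is
\[
b_1\max\big\{0,\ \beta_{\emptyset,0}-\liminf_k\widetilde\beta_k/k\big\}.
\]
The dual value is attained if and only if $\inf_{k\ge1}(\widetilde\beta_k-k\overline u_\emptyset)>-\infty$.
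\end{proposition}

Proof. The constraints force $x_{s,k}=0$ for $k\ge1$. So the only feasible point has $x_{\emptyset,0}=b_1$ and all its other coordinates zero, which gives the primal value.

Since $0$ is a subsolution of (\ref{treeeq}), one has $0\le\overline u_s\le\beta_{s,0}$. A family $u\in\R^R$ is part of a dual feasible pair $(u,v)$ if and only if, for every $s\in R$,
\begin{equation}\label{treefeas}
u_s\le\beta_{s,0}\quad\text{and}\quad\inf_{k\ge1}\,[\beta_{s,k}+k(u_{sk}-u_s)]>-\infty.
\end{equation}
Dividing by $k$, we see that such a family is a subsolution of (\ref{treeeq}), whence $u\le\overline u$. So the dual value is at most $b_1\overline u_\emptyset$, and a feasible pair with $u_\emptyset=\overline u_\emptyset$ can exist only if $\inf_k(\widetilde\beta_k-k\overline u_\emptyset)>-\infty$.

Conversely, put $u_s:=\overline u_s-2^{-|s|}/s_1$ for $s\in R\setminus\{\emptyset\}$. For such $s$,
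\[
\liminf_k(u_{sk}+\beta_{s,k}/k)\ge\overline u_s-2^{-|s|-1}/s_1>u_s,
\]
and so (\ref{treefeas}) holds. At the root, $\beta_{\emptyset,k}+k(u_{(k)}-u_\emptyset)\ge\widetilde\beta_k-ku_\emptyset-1/2$. Since $\overline u_\emptyset\le\liminf_k\widetilde\beta_k/k$, this is bounded below for every choice of $u_\emptyset<\overline u_\emptyset$. Under the stated condition it is also bounded below for $u_\emptyset=\overline u_\emptyset$. \fin

For $R=\{\emptyset\}$ one has $\widetilde\beta_k=\beta_{\emptyset,k}$, and we recover (\ref{gale}) together with its attainment criterion. The argument used at each node is that of \cite[Lem.\ 7]{Zal}. At the other extreme, $R=\Sq$ gives a single matrix which reproduces the general formula.

\begin{remark}
Consider any program \emph{(P}$_{c,b}$\emph{)} with $(c,b)\in\Lambda$, and let $y_0^*\in F^*(c)$. Then $g(c,b)$ is the gap of \emph{(PG}$^{\Sq}$\emph{)} for $b_1=1$, $\beta_{s,0}=\varphi(c,b+z_s)-\ip{b+z_s}{y_0^*}$ and $\beta_{s,k}=0$ $(k\ge1)$.
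\end{remark}

Indeed, (\ref{treeeq}) then becomes (\ref{sys}), and Lemma \ref{l-hb} applies to $h_c-y_0^*$.

\section{On the functions which are duality gap functions}

Let $I$ and $J$ be nonempty countable sets, $B:=\R_+^{(I)}$ and $C:=\R_+^J$. When $J\subset T$, we regard $\beta\in C$ as a cost by putting $\beta_t:=0$ for $t\in T\setminus J$. A pair of functions $f,\theta:C\times B\to\R_+$ is called \emph{realizable} if there are a countable program with $J\subset T$ and a linear map $E:\R^{(I)}\to Y$ with $E(B)\subset A(P)$ such that
\[
f(\beta,\lambda)=\varphi(\beta,E\lambda),\qquad\theta(\beta,\lambda)=\psi(\beta,E\lambda)\qquad(\beta\in C,\ \lambda\in B).
\]
Thus $J$ indexes the costs which are perturbed, and $\lambda$ parametrizes the right-hand side. The choice $I=J=T$, $E=A$ covers the whole gap function of any countable program.

We call $\theta:C\to[0,\infty]$ a \emph{Fatou functional} if it is positively homogeneous and upper semianalytic, and if, for every Borel probability measure $\mu$ on $C$ and every $\beta\in C$,
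\begin{equation}\label{fatou}
\Big[\forall j\in J:\ \int\beta'_j\,d\mu(\beta')\le\beta_j\Big]\ \Longrightarrow\ \int\theta\,d\mu\le\theta(\beta).
\end{equation}
By homogeneity, (\ref{fatou}) then holds for all finite measures. Taking Dirac measures shows that $\theta$ is increasing. For the functional $\overline\beta$ of (\ref{gale}), condition (\ref{fatou}) is Fatou's lemma.

\begin{lemma}\label{l-nec}
For every countable program with $J\subset T$ and every $b\in Y$, the function $\theta:=\psi(\cdot,b)$ is a Fatou functional on $C$.
\end{lemma}

Proof. Clearly $\theta$ is positively homogeneous, and $\theta\ge0$ because $0\in F^*(\beta)$. Using a basis of $Y$, identify $Y^*$ with a countable product of lines. The functionals $\ip{a_t}{\cdot}$ and $\ip{b}{\cdot}$ depend on finitely many coordinates each. Hence
\[
Z_r:=\{(\beta,y^*)\in C\times Y^*\mid y^*\in F^*(\beta),\ \ip{b}{y^*}>r\}
\]
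is a Borel set, and its projection $\{\theta>r\}$ is analytic.

Let $\mu$ and $\beta$ satisfy the hypothesis of (\ref{fatou}), and let $n\ge1$. For $1\le i\le n^2$, let $y_i^*$ be a map given by (D2) for $Z_{i/n}$. For $\beta'\in C$, put $y^*(\beta'):=y_i^*(\beta')$, where $i\le n^2$ is the largest index with $\theta(\beta')>i/n$, and put $y^*(\beta'):=0$ if there is no such index. The map $y^*(\cdot)$ is $\mu$-measurable, and
\[
y^*(\beta')\in F^*(\beta'),\qquad\ip{b}{y^*(\beta')}\ge\min\{\theta(\beta'),n\}-1/n.
\]
Since there are countably many coordinates, there is a measurable set $M$ with $\mu(C\setminus M)\le n^{-2}$ on which each coordinate of $y^*(\cdot)$ is bounded. Define $\overline y^*:=\int_My^*\,d\mu$ coordinatewise. Because $\beta'\ge0$, we have $\ip{a_t}{\overline y^*}\le\int_M\beta'_t\,d\mu\le\beta_t$ for all $t\in T$. Therefore
\[
\theta(\beta)\ge\ip{b}{\overline y^*}\ge\int\min\{\theta,n\}\,d\mu-2/n,
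\]
and (\ref{fatou}) follows by letting $n\to\infty$. \fin

The selection argument above is the usual one in stochastic control (see \cite[Ch.\ 7]{BS}). For the converse, the key point is that Gale's dual constraints can express the countable additivity of a measure.

\begin{lemma}\label{l-sys}
Let $S\subset C$ be analytic. There is a countable system $\Sigma(S)$ of homogeneous linear inequalities in $w\in\R^J$, $r\in\R$ and auxiliary unknowns, each inequality involving finitely many unknowns, with the following properties.

\emph{(i)} If $(w,r)$ extends to a solution, then there is a Borel measure $\mu$ on $C$, concentrated on $S$, with $\mu(C)=r$ and $\int\beta'_j\,d\mu(\beta')\le w_j$ for all $j\in J$.

\emph{(ii)} The pair $(w,r)$ extends to a solution if $r=0$ and $w\in C$, and also if $r>0$ and $w/r\in S$.

\emph{(iii)} If $S=\{\theta\ge1\}$ for a Fatou functional $\theta$, then $(w,r)$ extends to a solution if and only if $w\in C$ and $0\le r\le\theta(w)$.
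\end{lemma}

Proof. If $S=\emptyset$, the system $r=0$, $w\ge0$ has properties (i) and (ii). Otherwise write $S=\xi(\mathcal N)$ with $\xi=(\xi_j)_{j\in J}$ continuous, and put $m_{s,j}:=\inf\{\xi_j(\tau)\mid\tau\in[s]\}\in\R_+$. Write $\nu_\emptyset:=r$. The auxiliary unknowns are $\nu_s$ $(s\ne\emptyset)$ and $v_s$ $(s\in\Sq)$, and the system is
\begin{gather}
\nu_s\ge0,\qquad\sum_{i=1}^k\nu_{si}\le\nu_s,\qquad k\Big(\nu_s-\sum_{i=1}^k\nu_{si}\Big)+v_s\le0\qquad(s\in\Sq,\ k\ge1),\label{s1}\\
\sum_{s\in\{1,\dots,k\}^n}m_{s,j}\,\nu_s\le w_j\qquad(j\in J,\ k,n\ge1).\label{s2}
\end{gather}

(i) By (\ref{s1}), $0\le\nu_s-\sum_{i\le k}\nu_{si}\le-v_s/k$, whence $\nu_s=\sum_{i\ge1}\nu_{si}$ for every $s$. By Kolmogorov's extension theorem, there is a Borel measure $\nu$ on $\mathcal N$ with $\nu([s])=\nu_s$ for all $s$. Let $\xi_j^n$ be the function equal to $m_{s,j}$ on $[s]$ for each $s$ of length $n$. Letting $k\to\infty$ in (\ref{s2}) gives $\int\xi_j^n\,d\nu\le w_j$. As $\xi_j$ is continuous, $\xi_j^n$ increases pointwise to $\xi_j$, and so $\int\xi_j\,d\nu\le w_j$. Take for $\mu$ the image of $\nu$ under $\xi$.

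(ii) If $r=0$, take all the auxiliary unknowns equal to $0$. If $w/r=\xi(\tau)$, put $\nu_s:=r$ when $\tau\in[s]$, and $\nu_s:=0$ otherwise. For each $s$, the difference $\nu_s-\sum_{i\le k}\nu_{si}$ is nonnegative and vanishes for large $k$, so (\ref{s1}) holds for a suitable $v_s$. The sum in (\ref{s2}) has at most one nonzero term, and it does not exceed $r\xi_j(\tau)=w_j$.

(iii) If $(w,r)$ extends to a solution, then (i) gives $w\in C$, and (\ref{fatou}) gives $0\le r\le\int\theta\,d\mu\le\theta(w)$. The converse follows from (ii) and the homogeneity of $\theta$. \fin

\begin{theorem}\label{t-main}
A pair of functions $f,\theta:C\times B\to\R_+$ is realizable if and only if the following conditions hold:

\emph{(a)} $\theta\le f$;

\emph{(b)} for every $\beta\in C$, the function $f(\beta,\cdot)$ is sublinear, and $\theta(\beta,\cdot)$ is sublinear and l.s.c.\ for the strongest locally convex topology of $\R^{(I)}$;

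\emph{(c)} for every $\lambda\in B$, the function $f(\cdot,\lambda)$ is superlinear and upper semicontinuous, and $\theta(\cdot,\lambda)$ is a Fatou functional.

\noindent Consequently, the duality gap functions on $C\times B$ are exactly the differences $f-\theta$ of such pairs.
\end{theorem}

Proof. Let the pair be realizable. Then (a) is weak duality. Condition (b) holds because $h_\beta$ is sublinear on $K$ and $\psi(\beta,\cdot)$ is a supremum of linear functionals. Condition (c) holds by Lemma \ref{l-nec} and because $\varphi(\cdot,E\lambda)$ is an infimum of continuous linear forms.

Assume now (a)--(c). Let $B_\Q$ be the set of rational points of $B$. A finite convex function on $B$ is continuous on the set of points having a given support, and the rational points are dense in that set. Hence
\begin{equation}\label{dense}
\text{an inequality between finite convex functions on $B$ extends from $B_\Q$ to $B$.}
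\end{equation}
Let $\Gamma$ be the countable set of pairs $(\lambda,x)\in B_\Q\times\Q_+^{(J)}$ such that $f(\cdot,\lambda)\le\ip{x}{\cdot}$ on $C$. Apply (C3) on $\R^J$ to $-f(\cdot,\lambda)$, extended by $\infty$ outside the closed cone $C$. This shows that $f(\cdot,\lambda)$ is the infimum of its majorants $\ip{x}{\cdot}$ with $x\in\R^{(J)}$. These vectors $x$ are nonnegative because $f\ge0$, and their nonzero coordinates may be approximated from above by rationals. Thus
\begin{equation}\label{finf}
f(\beta,\lambda)=\inf\{\ip{x}{\beta}\mid(\lambda,x)\in\Gamma\}\qquad(\beta\in C,\ \lambda\in B_\Q).
\end{equation}

We define the program through its dual constraints. For each $\lambda\in B_\Q$, let $\Sigma_\lambda$ be a copy of the system $\Sigma(\{\theta(\cdot,\lambda)\ge1\})$ with its own auxiliary unknowns. The remaining unknowns are $u\in\R^I$, $w\in\R^J$ and $r_\lambda,v_\lambda\in\R$ $(\lambda\in B_\Q)$. The constraints are
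\begin{align}
&w_j\le\beta_j&&(j\in J),\label{m1}\\
&\ip{\lambda}{u}-\ip{x}{w}\le0&&((\lambda,x)\in\Gamma),\label{m2}\\
&\Sigma_\lambda\text{ for the pair }(w,r_\lambda)&&(\lambda\in B_\Q),\label{m3}\\
&k\,(\ip{\lambda}{u}-r_\lambda)+v_\lambda\le0&&(\lambda\in B_\Q,\ k\ge1),\label{m4}
\end{align}
where the inequalities in (\ref{m3}) are written as ``linear form $\le0$''. For $\lambda^0\in\R^{(I)}$, let $E\lambda^0$ be the objective $\ip{\lambda^0}{u}$. Fix $\beta\in C$.

We first compute the dual value. For any solution of the system and any $\lambda\in B_\Q$, (\ref{m4}) gives $\ip{\lambda}{u}\le r_\lambda$. Lemma \ref{l-sys}(iii) and (\ref{m1}) give $r_\lambda\le\theta(w,\lambda)\le\theta(\beta,\lambda)$. By (\ref{dense}), it follows that $\ip{\cdot}{u}\le\theta(\beta,\cdot)$ on $B$. Conversely, let $u$ have this property, and put $w:=\beta$, $r_\lambda:=\theta(\beta,\lambda)$ and $v_\lambda:=0$. Then (\ref{m1}) and (\ref{m4}) hold, (\ref{m2}) holds by (a), and (\ref{m3}) can be satisfied by Lemma \ref{l-sys}(iii). So the feasible vectors $u$ are exactly the linear minorants of $\theta(\beta,\cdot)$ on the closed cone $B$. By (b) and (C3), $\psi(\beta,E\lambda^0)=\theta(\beta,\lambda^0)$ for all $\lambda^0\in B$.

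We now compute the primal value. Let $\lambda^0\in B_\Q$, and consider finitely supported nonnegative multipliers which combine the left-hand sides of (\ref{m1})--(\ref{m4}) into $\ip{\lambda^0}{u}$. The unknown $v_\lambda$ occurs only in (\ref{m4}), always with coefficient $1$, so all the multipliers of (\ref{m4}) vanish. Let $t\in\R_+^{(J)}$ be the multipliers of (\ref{m1}), and let $\alpha_i$ be those of the pairs $(\lambda^i,x^i)$ used in (\ref{m2}). Comparing the coefficients of $u$ gives $\sum_i\alpha_i\lambda^i=\lambda^0$.

Evaluate the combination at $u=0$, $w=\beta$, $r_\lambda=v_\lambda=0$, with auxiliary unknowns satisfying (\ref{m3}), which exist by Lemma \ref{l-sys}(ii). The total is $0$, and the contribution of (\ref{m3}) is nonpositive. Hence the cost $\ip{t}{\beta}$ of the multipliers satisfies
\[
\ip{t}{\beta}\ge\sum\nolimits_i\alpha_i\ip{x^i}{\beta}\ge\sum\nolimits_i\alpha_if(\beta,\lambda^i)\ge f(\beta,\lambda^0),
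\]
the last step by (b). On the other hand, let $(\lambda^0,x)\in\Gamma$. The multiplier $1$ for this pair, together with $t:=x$, is primal feasible and has cost $\ip{x}{\beta}$. By (\ref{finf}), $\varphi(\beta,E\lambda^0)=f(\beta,\lambda^0)$.

In particular, $E$ maps the unit vectors into $A(P)$, and so $E(B)\subset A(P)$. Hence $\varphi(\beta,E\,\cdot)$ is finite and convex on $B$, and it equals $f(\beta,\cdot)$ by (\ref{dense}). \fin

\begin{corollary}\label{c-gale}
For $\theta:\R_+^{\N_*}\to[0,\infty]$, the following assertions are equivalent:

\emph{(i)} there are a countable program with $\N\subset T$ and $b\in A(P)$ such that, for all $\beta\in\R_+^\N$,
\[
\varphi(\beta,b)=\beta_0,\qquad g(\beta,b)=\max\{0,\ \beta_0-\theta(\beta_1,\beta_2,\dots)\};
\]

\emph{(ii)} $\theta$ is a Fatou functional.
\end{corollary}

Proof. Put $\eta(\beta):=\min\{\beta_0,\theta(\beta_1,\beta_2,\dots)\}$. Assertion (i) says that the pair $(\lambda\beta_0,\lambda\eta(\beta))$ is realizable, with $B=\R_+$. By Theorem \ref{t-main}, this holds if and only if $\eta$ is a Fatou functional. If $\theta$ is one, so is $\eta$, being the minimum of two Fatou functionals. Conversely, $\theta$ is the increasing limit of $\eta(t,\cdot)$ as $t\to\infty$. So it inherits positive homogeneity and upper semianalyticity from $\eta$, and it inherits (\ref{fatou}) by monotone convergence. \fin

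For instance, $\overline\beta$ can be replaced in (\ref{gale}) by $\liminf_n\frac1n\sum_{k=1}^n\beta_k$ or by $(\sum_{k\ge1}\sqrt{\beta_k})^2$. It can be replaced by the lower limit along a filter $\mathcal F$ on $\N_*$, that is, by $\sup_{M\in\mathcal F}\inf_{k\in M}\beta_k$, exactly when $\mathcal F$ is analytic and Fatou's lemma holds along $\mathcal F$. The universally measurable filters with the latter property were characterized by Solecki \cite{Sol}. His basic example shows that (\ref{fatou}) cannot be weakened to concavity, even for Borel functionals.

\begin{example}
Let $(U_k)_{k\ge1}$ enumerate the clopen subsets of $\{0,1\}^\N$ of Haar measure $1/2$. The sets $M_\omega:=\{k\mid\omega\in U_k\}$, $\omega\in\{0,1\}^\N$, generate a $\sigma$-compact filter. The lower limit $\theta$ along this filter is Borel, increasing and superlinear. It takes the value $1$ at the characteristic function of each $M_\omega$. The mean of these functions is the constant sequence $1/2$, at which $\theta$ equals $1/2$. So $\theta$ does not satisfy Corollary \ref{c-gale}\emph{(i)}.
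\end{example}

When finitely many costs are perturbed, the possible patterns of dual attainment can be described as well. For $b\in A(P)$ put
\[
S_b:=\{\beta\in C\mid\exists y^*\in F^*(\beta):\ip{b}{y^*}\ge1\}.
\]
This set determines the dual value, since $\psi(\beta,b)=\sup(\{0\}\cup\{r>0\mid\beta/r\in S_b\})$. The value $0$ is always attained, and a positive value is attained if and only if $\beta/\psi(\beta,b)\in S_b$.

\begin{corollary}
Let $J$ be finite. A set $S\subset C$ equals $S_b$ for some countable program with $J\subset T$ and some $b\in A(P)$ if and only if $S$ is analytic and convex, $S+C\subset S$, and $0\notin\cl S$.
\end{corollary}

Proof. The set $S_b$ is the projection of a closed convex set, and $S_b+C\subset S_b$. If $x\in F(b)$, then $\ip{x}{\cdot}\ge1$ on $S_b$, whence $0\notin\cl S_b$.

Conversely, choose $\kappa>0$ such that $\kappa\sum_j\beta_j\ge1$ on $S$. Consider the dual program which maximizes $r$ subject to $w\le\beta$, $r-\kappa\sum_jw_j\le0$ and $\Sigma(S)$. The objective is a nonnegative combination of the left-hand sides, so $b\in A(P)$. Lemma \ref{l-sys}(ii) gives $S\subset S_b$. Let $\beta\in S_b$, take a solution with $r\ge1$, and let $\mu$ be given by Lemma \ref{l-sys}(i). The probability measure $\mu/r$ has a mean $\beta'\le\beta/r\le\beta$. In finite dimension, the mean of a probability measure concentrated on a convex set belongs to that set (use a supporting hyperplane and induction on the dimension). Hence $\beta'\in S$, and so $\beta\in S$. \fin

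For example, let $D\subset{}]0,\infty[$ be any analytic set, and take $S:=\{\beta\in\R_+^2\mid\beta_1\beta_2>1\}\cup\{(t,1/t)\mid t\in D\}$. We obtain a program whose dual value is $\sqrt{\beta_1\beta_2}$, this value being attained for the cost $(t,1/t)$ exactly when $t\in D$.

\section{On the lower limits needed for computing the gap}

Formula (\ref{gale}) contains one lower limit, whereas Theorem \ref{t-formula} uses the greatest solution of an infinite system. We now determine when a countable nesting of lower limits is enough.

Let $\mathcal L(J)$ be the smallest class of functions from $C=\R_+^J$ to $[0,\infty]$ which contains the forms $\ip{x}{\cdot}$ with $x\in\R_+^{(J)}$ and is stable under pointwise lower limits of sequences. It is also stable under countable infima, as one sees by repeating each function infinitely often.

Fix a countable program with $J\subset T$, and $b\in A(P)$. For $\beta\in C$ put $\gamma_s(\beta):=\varphi(\beta,b+z_s)$, and for $u\in\Rb^{\Sq}$ put $(\Delta u)_s:=\liminf_ku_{sk}$. For countable ordinals $\alpha$, define coordinatewise
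\[
u^0(\beta):=\gamma(\beta),\qquad u^\alpha(\beta):=\min\big\{\gamma(\beta),\ \inf\nolimits_{\alpha'<\alpha}\Delta u^{\alpha'}(\beta)\big\}\quad(\alpha>0).
\]
By induction, $u^\alpha(\beta)$ majorizes every subsolution of (\ref{sys}). Hence $u^\alpha_\emptyset(\beta)\ge\psi(\beta,b)$ by Theorem \ref{t-formula}.

\begin{theorem}\label{t-borel}
The following assertions are equivalent:

\emph{(i)} $g(\cdot,b)$ is a Borel function on $C$;

\emph{(ii)} there is a countable ordinal $\alpha$ such that $\psi(\beta,b)=u^\alpha_\emptyset(\beta)$ for all $\beta\in C$;

\emph{(iii)} $\psi(\cdot,b)\in\mathcal L(J)$.
\end{theorem}

Proof. The set $F(b+z_s)$ is a countable union of finite-dimensional polyhedra. Taking a countable dense subset in each of them shows that $\gamma_s\in\mathcal L(J)$. By induction, $u^\alpha_s\in\mathcal L(J)$ for all $\alpha$ and $s$, so (ii) implies (iii). The members of $\mathcal L(J)$ are Borel and $g(\cdot,b)=\gamma_\emptyset-\psi(\cdot,b)$, so (iii) implies (i).

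Suppose that (i) holds and (ii) fails. Let $\mathcal W$ be the set of trees $R$ for which there are $\beta\in C$ and a family $(w^t)_{t\in\Sq}$ in $\Rb^{\Sq}$ such that
\[
w^\emptyset_\emptyset>\psi(\beta,b),\qquad w^t\le\gamma(\beta)\ \text{ if }t\in R,\qquad w^t\le\Delta w^{tk}\ \text{ if }tk\in R.
\]
By (i), these conditions are Borel in $(R,\beta,(w^t))$. Hence $\mathcal W$ is analytic.

Let $R$ be well-founded, and put $\alpha:=\rk(\emptyset)$. Since (ii) fails, there is $\beta$ with $u^\alpha_\emptyset(\beta)>\psi(\beta,b)$. The choice $w^t:=u^{\rk(t)}(\beta)$ for $t\in R$ shows that $R\in\mathcal W$.

Conversely, suppose that some $R\in\mathcal W$ has an infinite branch $t_0=\emptyset,t_1,t_2,\dots$, and put $w:=\sup_nw^{t_n}$. Then $w\le\gamma(\beta)$, and $w^{t_n}\le\Delta w^{t_{n+1}}\le\Delta w$ for every $n$. So $w$ is a subsolution of (\ref{sys}) with $w_\emptyset>\psi(\beta,b)$, contrary to Theorem \ref{t-formula}.

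Thus $\mathcal W$ is the set of well-founded trees, which contradicts (D3). \fin

\begin{corollary}\label{c-borel}
A Borel function $\theta:\R_+^{\N_*}\to[0,\infty]$ with $\theta(0)=0$ satisfies Corollary \ref{c-gale}\emph{(i)} if and only if $\theta\in\mathcal L(\N_*)$.
\end{corollary}

Proof. By Fatou's lemma, every member of $\mathcal L(\N_*)$ is a Fatou functional. Conversely, if $\theta$ satisfies Corollary \ref{c-gale}(i), then $\min\{\beta_0,\theta\}\in\mathcal L(\N)$ by Theorem \ref{t-borel}. The substitution $\beta_0:=n(\beta_1+\dots+\beta_n)$ maps $\mathcal L(\N)$ into $\mathcal L(\N_*)$, because it preserves the generating forms and commutes with lower limits. The functions so obtained converge pointwise to $\theta$ as $n\to\infty$. \fin

The proof of (i)$\Rightarrow$(ii) adapts the boundedness argument of descriptive set theory (compare \cite[Sects.\ 31, 35]{Kec}). Corollary \ref{c-borel} is akin to the results of Preiss \cite{Pre} and Holick\'y \cite{Hol} on the convex generation of convex Borel sets, and to that of Louveau \cite{Lou} on strongly affine Borel functions.

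The assertions of Theorem \ref{t-borel} can fail for a matrix with integer entries, as a standard reduction between trees shows.

\begin{example}\label{e-nonborel}
For \emph{(PG}$^{\Sq}$\emph{)} with $b_1=1$, the gap is not a Borel function of the cost, even on the costs with entries in $\{0,1\}$.
\end{example}

Indeed, for a tree $V$ let $W$ be the set of all $s\in\Sq$ for which there is $t\in V$ with $|t|=|s|$ and $t_i\le s_i$ for all $i$. Put $\beta_{s,0}:=1$ for $s\in W$, and let all the other costs be $0$. The map $V\mapsto\beta$ is continuous. By Proposition \ref{p-tree} and (\ref{hech}), the gap is $0$ if $W$ contains a Hechler tree, and $1$ otherwise. If $V$ has an infinite branch $\tau$, then $W$ contains the Hechler tree $\{s\mid s_i\ge\tau_i\text{ for }i\le|s|\}$. If $W$ contains a Hechler tree, then it has an infinite branch $\tau$. The tree $\{t\in V\mid t_i\le\tau_i\text{ for }i\le|t|\}$ is then infinite and finitely branching, so $V$ has an infinite branch by K\"onig's lemma. Hence the gap is positive exactly when $V$ is well-founded, and (D3) applies. \fin

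By (\ref{radial}), the function $g(\cdot,b)$ is Borel whenever $\dim Y<\infty$. So the infinitely many rows used in Theorem \ref{t-main} cannot be avoided in general.

To sum up, the property of the lower limit in (\ref{gale}) which persists for all countable programs is Fatou's inequality. Together with positive homogeneity and upper semianalyticity, it is also sufficient.

\begin{thebibliography}{99}

\bibitem{AN} E.J. Anderson, P. Nash, \emph{Linear Programming in Infinite-Dimensional Spaces}, Wiley, 1987.

\bibitem{BMR} A. Basu, K. Martin, C.T. Ryan, Projection: a unified approach to semi-infinite linear programs and duality in convex programming, Math. Oper. Res. 40 (2015), 146--170.

\bibitem{BS} D.P. Bertsekas, S.E. Shreve, \emph{Stochastic Optimal Control: The Discrete Time Case}, Academic Press, 1978.

\bibitem{Hol} P. Holick\'y, The convex generation of convex Borel sets in locally convex spaces, Mathematika 21 (1974), 207--215.

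\bibitem{KK} S. Kakutani, V. Klee, The finite topology of a linear space, Arch. Math. 14 (1963), 55--58.

\bibitem{Kec} A.S. Kechris, \emph{Classical Descriptive Set Theory}, Springer, 1995.

\bibitem{KKM} P.D. Khanh, V.V.H. Khoa, T.H. Mo, Algebraic Farkas lemma and strong duality for perturbed conic linear programming, arXiv:2601.10390 (2026).

\bibitem{KMT} P.D. Khanh, T.H. Mo, T.T.T. Tran, Necessary and sufficient conditions for qualitative properties of infinite dimensional linear programming problems, Numer. Funct. Anal. Optim. 40 (2019), 924--943.

\bibitem{Kle} V. Klee, Iteration of the ``lin'' operation for convex sets, Math. Scand. 4 (1956), 231--238.

\bibitem{Lou} A. Louveau, Sur la g\'en\'eration des fonctions bor\'eliennes fortement affines sur un convexe compact m\'etrisable, Ann. Inst. Fourier 36 (1986), no.~2, 57--68.

\bibitem{Pre} D. Preiss, The convex generation of convex Borel sets in Banach spaces, Mathematika 20 (1973), 1--3.

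\bibitem{Roc} R.T. Rockafellar, \emph{Convex Analysis}, Princeton University Press, 1970.

\bibitem{Sha} A. Shapiro, On duality theory of conic linear problems, in: \emph{Semi-Infinite Programming: Recent Advances}, Kluwer, 2001, 135--165.

\bibitem{Sol} S. Solecki, Filters and sequences, Fund. Math. 163 (2000), 215--228.

\bibitem{VKTY} N.T. Vinh, D.S. Kim, N.N. Tam, N.D. Yen, Duality gap function in infinite dimensional linear programming, J. Math. Anal. Appl. 437 (2016), 1--15.

\bibitem{Zal} C. Z\u{a}linescu, On the duality gap and Gale's example in conic linear programming, arXiv:2205.12631 (2022).

\end{thebibliography}

\end{document}
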